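# Unique Equilibrium and Convergence Conditions for Iterative Waterfilling on Upstream DSL Binders with Arbitrary Line Lengths

Claude

*Autonomous unpublished manuscript*

We study the DSL power control game under the standard model of upstream far-end crosstalk: the receivers share a noise spectrum, and the coupling of two lines grows with the length of cable they share. If each pairwise coupling is below one, we show that the Nash equilibrium is unique for any number of users and any line lengths, budgets, and spectral masks. The cause is a substitution property of the inverse tone matrices, which we show to be the weakest tone-by-tone uniqueness condition that covers these channels for all numbers of users. On the same channels, the iterative waterfilling algorithm (IWFA) converges linearly for two users, and for $m$ users if the couplings are at most $1/(8m(m-1))$. For arbitrary direct gains the order $1/m^2$ is sharp: when $m$ is large, IWFA can cycle with couplings at most $100/m^2$. Finally, if the users damp their water levels sufficiently, the iteration converges for every $m$ and all couplings below one, with the budgets met in the limit.

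## 1. INTRODUCTION

The lines of a DSL binder have different lengths. In the upstream direction, a nearby modem therefore reaches the central office with far more power than a distant one, and the imbalance grows exponentially with the difference in length. This near-far effect was a main reason for introducing the iterative waterfilling algorithm (IWFA) [1], in which the users take turns maximizing their own rates against the interference they measure.

The theory of IWFA is weakest in just this situation. Luo and Pang [2] recast the game as a linear complementarity problem and proved linear convergence in two cases. In the first, the crosstalk coefficients are symmetric. This corresponds to users at equal distances from the central office, an assumption they acknowledge to be idealized. In the second, the matrix of worst-tone crosstalk coefficients satisfies a spectral radius condition. Further contraction conditions appear in [3, 4], and the one in [4] allows asynchronous updates and discards tones that a user never occupies. These contraction conditions involve the ratios of the users' direct gains, and they fail when those ratios vary enough over the usable band. Some hypothesis is needed, since IWFA can oscillate [5]. Uniqueness is also known for positive definite tone matrices [2], for a symmetric game with any number of users [6], and for almost all parallel multiple access channels [7].

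This paper gives an analysis whose hypotheses do not involve the direct gains. It starts from the observation that shared cable lengths satisfy the ultrametric inequality. By a theorem of Martínez, Michon, and San Martín [8], the inverse of each tone matrix is then an M-matrix. Together with the common noise spectrum, this gives a maximum principle: on any tone, the user whose total received power has grown by the largest factor has raised its own power. The game thus behaves like a market with gross substitutes [9], with the water levels in the role of prices.

Section 2 defines binder channels and establishes their substitution property. Section 3 derives uniqueness from this property. Section 4 proves convergence of IWFA for two users and for $m$ weakly coupled users, and convergence of a damped IWFA on all binder channels. Section 5 shows that neither the substitution property nor the order $1/m^2$ of the coupling bound can be improved. An Appendix proves two standard facts used along the way.

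## 2. BINDER CHANNELS

We use the game of [2], with $m\ge2$ users and $n$ tones. User $i$ chooses powers $0\le p^i_k\le \mathrm{CAP}^i_k$ with $\sum_k p^i_k=P^i$, where $0<P^i<\sum_k\mathrm{CAP}^i_k$. The masks are positive and may be infinite. Let $X$ be the set of feasible tuples $p$. The noise plus interference and the total received power are

$$
r^i_k\equiv\sigma^i_k+\sum_{j\ne i}\alpha^{ij}_kp^j_k,\qquad t^i_k\equiv r^i_k+p^i_k, \tag{1}
$$

where $\sigma^i_k>0$ and $\alpha^{ij}_k\ge0$. User $i$ maximizes $\sum_k\log(t^i_k/r^i_k)$. We put $\alpha_k^{ii}=1$, call $M_k\equiv[\alpha_k^{ij}]$ the tone matrix, and write $A_k\equiv M_k-I$. When one tone is under discussion we drop $k$ and index users by subscripts, so that $t=\sigma+Mp$. Inequalities between vectors or matrices are entrywise.

Let $\langle\cdot\rangle$ denote projection onto the relevant interval $[0,\mathrm{CAP}^i_k]$. The best response of user $i$ is $p^i_k=\langle\lambda_i-r^i_k\rangle$, with the water level

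$$
\lambda_i=L_i(r^i)\equiv\min\Big\{\lambda:\ \sum_k\langle\lambda-r^i_k\rangle=P^i\Big\}. \tag{2}
$$

The function $L_i$ is nondecreasing and commutes with the addition of constants, so it is Lipschitz continuous. Also $L_i(r^i)\ge\min_k r^i_k$. For a power within its mask, the equation $p^i_k=\langle\lambda_i-r^i_k\rangle$ is equivalent to

$$
p^i_k>0\ \Rightarrow\ t^i_k\le\lambda_i,\qquad p^i_k<\mathrm{CAP}^i_k\ \Rightarrow\ t^i_k\ge\lambda_i. \tag{3}
$$

One sweep of IWFA applies the best responses of users $1,\dots,m$ in turn. A Nash equilibrium always exists [2, Theorem 1].

We call a tone a *binder tone* if there are $h_1,\dots,h_m>0$ and $N>0$ such that

$$
\alpha^{ij}=c_{ij}\frac{h_j}{h_i}\quad(i\ne j),\qquad \sigma_i=\frac{N}{h_i}, \tag{4}
$$

where the *couplings* satisfy

$$
0\le c_{ij}=c_{ji}<1,\qquad c_{il}\ge\min(c_{ij},c_{jl})\quad\text{for distinct } i,j,l. \tag{5}
$$

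A *binder channel* consists of binder tones. The data $h$, $N$, and $c$ may vary arbitrarily from tone to tone.

This definition contains the standard upstream model [10]. There $h_j$ is the direct power gain of line $j$, and the crosstalk gain from line $j$ into line $i$ at frequency $f$ is $\chi f^2d_{ij}h_j$. Here $\chi$ is a constant and $d_{ij}$ is the length of cable the two lines share. With a common receiver noise and SNR gap $\Gamma$, we obtain (4) with $c_{ij}=\Gamma\chi f^2d_{ij}$. If the cable plant is a tree rooted at the central office, then $d_{il}\ge\min(d_{ij},d_{jl})$. The only remaining requirement is $c_{ij}<1$, which concerns a single disturber at equal received power. Neither $\sum_jc_{ij}$ nor $\alpha^{ij}$ need be small.

We say that a tone has the *substitution property* if $M$ is nonsingular and $K\equiv M^{-1}$ satisfies

$$
K_{ij}\le0\quad\forall i\ne j,\qquad K\sigma\ge0. \tag{6}
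$$

The property is *strict* if $K\sigma>0$. Since $(KM)_{ii}=1$, condition (6) implies $K_{ii}\ge1$.

**Proposition 1.** *A tone has the strict substitution property in each of the following cases:*

(a) *it is a binder tone;*

(b) *for some $0<\theta<1/4$,*

$$
A^2\le\theta A+\theta^2I,\qquad A\sigma<\sigma. \tag{7}
$$

*For $m=2$, the strict substitution property is equivalent to $A\sigma<\sigma$.*

*Proof.* (a) Let $S$ have unit diagonal and off-diagonal entries $c_{ij}$, and let $H=\mathrm{Diag}(h_i)$. By [8] (see the Appendix), $S$ is positive definite, $S^{-1}$ has nonpositive off-diagonal entries, and $S^{-1}\mathbf 1>0$. Now $K=H^{-1}S^{-1}H$ and $K\sigma=NH^{-1}S^{-1}\mathbf 1$.

(b) Let $Y=(A+\theta I)/(1-\theta)$, so that $M=(1-\theta)(I+Y)$. By (7), $Y^2\le\frac{3\theta}{1-\theta}Y$, and this factor is below one. The powers of $Y$ therefore decay geometrically, and

$$
(I+Y)^{-1}=I-(Y-Y^2)\sum_{\nu\ge0}Y^{2\nu}
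$$

has nonpositive off-diagonal entries. Moreover, $K\sigma=\sum_{\nu\ge0}A^{2\nu}(\sigma-A\sigma)>0$.

The last assertion follows from $K=(I-A)/(1-\alpha^{12}\alpha^{21})$. □

Case (b) requires neither symmetry nor (5). Its first inequality says that crosstalk relayed through a third user is weaker than direct crosstalk, as in the path product conditions of [11].

## 3. UNIQUENESS OF THE NASH EQUILIBRIUM

The following lemma is a form of the maximum principle for inverse M-matrices [12].

**Lemma 1.** *On a tone with the substitution property, let $p,p'\ge0$ have total received powers $t,t'$ with $t'\le Rt$, where $R>1$. Then*

$$
(R-1)(K\sigma)_i+Rp_i-p_i'\le K_{ii}(Rt_i-t_i')\quad\forall i. \tag{8}
$$

*Thus every $i$ in $J\equiv\{i:t_i'=Rt_i\}$ has $p_i'\ge Rp_i$, strictly so if the property is strict. In either case, if $J$ is nonempty, then some $i\in J$ has $p_i'>p_i$.*

*Proof.* Put $u=Rt-t'\ge0$. The left side of (8) equals $(Ku)_i$, which is at most $K_{ii}u_i$.

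Suppose the last assertion fails. Then $Rp_i\le p_i'\le p_i$, so $p_i=p_i'=0$, for every $i\in J$. For these $i$,

$$
0\le(R-1)(K\sigma)_i=\sum_{j\notin J}K_{ij}u_j\le0.
$$

Hence $K_{ij}=0$ for $i\in J$ and $j\notin J$, and $K_{JJ}\sigma_J=0$. So $K$ is block triangular with a singular diagonal block, which is impossible. □

**Theorem 1.** *Suppose that every tone has the substitution property, as on any binder channel. Then the Nash equilibrium is unique for all budgets and masks. Moreover, every equilibrium value $t^i_k$ is a nondecreasing function of the budgets.*

*Proof.* Let $p$ and $p'$ be equilibria for budget vectors $P$ and $P'\le P$, with levels $\lambda$ and $\lambda'$. Suppose that $R\equiv\max_{i,k}t'^i_k/t^i_k>1$. By Lemma 1, the maximum is attained at a pair $(i,k)$ with $p'^i_k>p^i_k$. Since $P'^i\le P^i$, another tone $l$ has $p'^i_l<p^i_l$. Four applications of (3) give

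$$
t'^i_l\ge\lambda_i'\ge t'^i_k=Rt^i_k\ge R\lambda_i\ge Rt^i_l.
$$

The maximum is thus attained at $(i,l)$ too, and Lemma 1 gives $p'^i_l\ge Rp^i_l$, a contradiction. Hence $t'\le t$.

If $P'=P$, then $t'=t$ by symmetry, and $p'=p$ because the tone matrices are nonsingular. □

The comparison of largest ratios is familiar from scalar power control [13]. Here it also applies to the game of [14], in which users minimize power subject to rate targets.

**Corollary 1.** *Suppose that every tone has the strict substitution property and that there are no masks. Let each user either maximize its rate under a budget or minimize its power under a positive rate target. Then there is at most one equilibrium.*

*Proof.* Both kinds of user satisfy (3). Label two distinct equilibria so that $R=\max t'^i_k/t^i_k>1$, attained at $(i,k)$. Then $p'^i_k>Rp^i_k$, so $\lambda_i'=t'^i_k\ge R\lambda_i$. On every tone $l$ with $p^i_l>0$ we get $t'^i_l\ge\lambda'_i\ge Rt^i_l$. Hence $t'^i_l=Rt^i_l$ and $p'^i_l>Rp^i_l$.

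It follows that both the total power of user $i$ and its rate $-\sum_l\log(1-p^i_l/t^i_l)$ are strictly larger at $p'$. But one of these quantities is prescribed. □

To compare Theorem 1 with earlier conditions, take two users with $c_{12}=10^{-3}$, and let $h_1/h_2$ equal $1$ on one tone and $10^7$ on another. The product of the two worst-tone crosstalk coefficients is $10$, and the second tone matrix is indefinite. The conditions of [2] fail, and so does that of [4] for large budgets without masks. Theorem 1 and all three convergence theorems below apply.

Uniqueness conditions based on the individual matrices $A_k$ were considered in [15]. We note that the spectral radius bounds $\rho(A_k)<1$ cannot by themselves replace (6). Take two users with unit budgets and no masks. On tone 1 let $\alpha^{12}=4$, $\alpha^{21}=0$, and $\sigma=(1,3)$, and let tone 2 be the same with the users exchanged. Both $A_k$ are nilpotent, yet $p^1_1=p^2_2\in\{0,\frac12,1\}$ gives three equilibria.

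## 4. CONVERGENCE ANALYSIS

*Two users*

For two users, $A\sigma<\sigma$ says that both cross gains are below one when the tone is written in the standard form of a Gaussian interference channel. The next theorem therefore covers the whole weak interference regime.

**Theorem 2.** *Let $m=2$ and $A_k\sigma_k<\sigma_k$ for all $k$, as on any two-user binder channel. Then IWFA converges linearly to the unique equilibrium from every point of $X$.*

*Proof.* The hypothesis implies $\alpha_k^{12}\alpha_k^{21}<1$. For $i\ne j$, on any tone,

$$
\alpha^{ij}t_j=\alpha^{ij}\sigma_j+\alpha^{ij}p_j+\alpha^{ij}\alpha^{ji}p_i<t_i.
$$

By compactness, there is $\beta<1$ with $\alpha^{ij}_kt^j_k\le\beta t^i_k$ throughout $X$.

Consider an update of user $j$ that follows an update of user $i$. Let $z_k$ be the change it makes in $\log t^j_k$, and put $\omega=\max_kz_k-\min_kz_k$. This is the length of the step in Hilbert's projective metric. Since total power is conserved, $\min z\le0\le\max z$.

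Let $\zeta_k$ be the accompanying change in $\log t^i_k$. The derivatives of $\log t^i_k$ and $\log t^j_k$ with respect to $p^j_k$ are $\alpha_k^{ij}/t^i_k$ and $1/t^j_k$. Integrating along the update gives

$$
\beta\min z\le\zeta_k\le\beta\max z.
$$

User $i$ now updates, changing its level from $\lambda$ to $\lambda'$ and $\log t^i_k$ by $z'_k$. Apply (3) just after its previous update and just after the present one. On a tone where its power rises,

$$
z_k'\le\log(\lambda'/\lambda)-\zeta_k,
$$

and on a tone where its power falls the reverse inequality holds. Either nothing changes, or both kinds of tone occur. In both cases $\max z'-\min z'\le\beta\omega$.

Since $|z_k|\le\omega$ and $t$ is bounded on $X$, the steps decay geometrically. The iterates thus converge linearly to a fixed point, which is unique by Theorem 1. □

Ghosh [16] uses contraction under budget constraints to prove convergence of continuous best-response dynamics in related games, including two-user routing on parallel links.

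*Any number of users*

We also allow totally asynchronous updates [17]: every user updates infinitely often, possibly with outdated measurements, and each old power value is eventually no longer used.

**Theorem 3.** *Suppose that every tone satisfies (7) with $\theta=1/(8m)$. This holds on every binder channel whose couplings are at most $1/(8m(m-1))$. Then totally asynchronous IWFA converges to the unique equilibrium from every point of $X$, and sequential IWFA converges linearly.*

*Proof.* Consider a binder tone with couplings at most $c=\theta/(m-1)$. By (5), $c_{ij}c_{jl}\le c\,c_{il}$ for distinct $i,j,l$. Also $(A^2)_{ii}\le(m-1)c^2$ and $A\sigma\le\theta\sigma$. Hence (7) holds. The convergence proof has three steps.

*Step 1: nested boxes.* Replacing $\mathrm{CAP}^i_k$ by $\min(\mathrm{CAP}^i_k,2P^i)$ changes no best response, so assume that the masks are finite. Given a box $[\underline p,\bar p]$, let $\underline r$ and $\bar r$ be the values of $r$ at its two corners, and put $\ell_i=L_i(\underline r^i)$ and $u_i=L_i(\bar r^i)$. Every best response to a point of the box lies in the new box

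$$
\big[\langle\ell-\bar r\rangle,\ \langle u-\underline r\rangle\big].
$$

This map of boxes is continuous and preserves inclusion. Starting from $\mathcal B^0=[0,\mathrm{CAP}]$, it generates decreasing boxes $\mathcal B^\nu$. By induction, asynchronous iterates eventually remain in each $\mathcal B^\nu$, and sequential iterates do so after $\nu$ sweeps. The limiting box satisfies

$$
\underline p=\langle\ell-\bar r\rangle,\qquad\bar p=\langle u-\underline r\rangle. \tag{9}
$$

We must show that its width $w\equiv\bar p-\underline p$ is zero. On each tone define

$$
E\equiv\bar r-\underline r=Aw,\qquad y\equiv\langle u-\bar r\rangle-\langle\ell-\underline r\rangle.
$$

By (2) and (9),

$$
\sum_ky^i_k=0\quad\forall i,\qquad w\le y+2E. \tag{10}
$$

Put $\delta_i=u_i/\ell_i-1\ge0$ and $\phi(x)=x/(1+x)$. We claim that on every tone

$$
\sum_{i=1}^m\phi(\delta_i)^m\,\frac{y_i}{\ell_i}\ge0,\quad\text{with equality only if } w=0 \text{ on that tone}. \tag{11}
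$$

The weights in (11) do not depend on the tone, so by (10) the left sides sum to zero over the tones. The claim therefore gives $w=0$.

*Step 2: proof of (11).* Applying (7) to a Perron vector shows that $\rho(A)<2\theta<1/2$. If $y\le0$, then $w\le2Aw$. This gives $w=0$, and then $y=0$ by (10).

Otherwise let $x=\max_jy_j/\ell_j>0$. Since $y_j\le\delta_j\ell_j$, a maximizing user contributes at least $x\phi(x)^m$ to (11). We show that this exceeds the total size of the negative terms, of which there are at most $m-1$.

Fix $i$ with $z\equiv-y_i>0$. Then $\langle\ell_i-\underline r_i\rangle>0$, and

$$
z\le\ell_i-\underline r_i,\qquad\underline p_i\le\ell_i-\underline r_i,\qquad z\le E_i-\delta_i\ell_i. \tag{12}
$$

In particular, each negative term has size below one. If $x\ge2m-1$, Bernoulli's inequality gives $x\phi(x)^m>x-m\ge m-1$, and we are done. Assume from now on that $x<2m-1$.

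If $y_j>0$, then $\ell_j-\underline r_j<\mathrm{CAP}_j$, so (9) gives $\ell_j\le\underline p_j+\bar r_j$. Hence $y\le x(\underline p+\underline r+E)$, and by (10),

$$
E\le xA(\underline p+\underline r)+(x+2)AE.
$$

By (7),

$$
A(\underline p+\underline r)=A\underline p+A\sigma+A^2\underline p\le(1+\theta)\underline r+\theta^2\underline p.
$$

Since $y_i<0$, we have $w_i\le2E_i$. Thus $(AE)_i\le\theta E_i+\theta^2w_i\le\kappa E_i$, where $\kappa\equiv\theta+2\theta^2\le9/(64m)$. Note that $(x+2)\kappa\le45/128$. Combining these estimates with (12),

$$
E_i\le s(\underline r_i+\theta^2\underline p_i)\le s\big(\ell_i-(1-\theta^2)z\big),\qquad s\equiv\frac{(1+\theta)x}{1-(x+2)\kappa}.
$$

The last inequality in (12) now gives $\delta_i<s$ and

$$
(1-\theta^2)\frac z{\ell_i}\le\frac{s-\delta_i}{1+s}\le(1+s)\big(\phi(s)-\phi(\delta_i)\big).
$$

For $0\le a\le b$ we have $a^m(b-a)\le b^{m+1}m^m/(m+1)^{m+1}\le b^{m+1}/(\mathrm e m)$. Therefore

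$$
\phi(\delta_i)^m\frac z{\ell_i}\le\frac{s\,\phi(s)^m}{(1-\theta^2)\,\mathrm e m}. \tag{13}
$$

Since $\theta\le1/16$, we have $s\le(136/83)x<1.64x$. Also

$$
\phi(s)=\frac{(1+\theta)x}{1-2\kappa+(1-2\theta^2)x}\le\frac{1+\theta}{1-2\kappa}\,\phi(x),\qquad
\Big(\frac{1+\theta}{1-2\kappa}\Big)^m\le\frac{\mathrm e^{1/8}}{1-9/32}<1.58.
$$

As $1.64\cdot1.58\cdot256/255<\mathrm e$, the right side of (13) is below $x\phi(x)^m/m$. This proves (11). The boxes contain the equilibrium $p^*$, so they shrink to it.

*Step 3: linear rate.* The sweep map $\Psi:X\to X$ is continuous and piecewise affine. Choose a ball about $p^*$ in which $X$ coincides with a cone with apex $p^*$ and $\Psi$ is positively homogeneous about $p^*$.

By continuity and the inclusions $\Psi^\nu(X)\subseteq\mathcal B^\nu$, all orbits starting within some distance $a>0$ of $p^*$ stay in this ball. For some $T$, the set $\Psi^T(X)$ lies within $a/2$ of $p^*$. Homogeneity then gives $\|\Psi^T(p)-p^*\|\le\frac12\|p-p^*\|$ for all $p\in X$ with $\|p-p^*\|\le a$. □

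*Damped water levels*

Section 5 shows that the coupling bound in Theorem 3 cannot be dropped. A small change to the algorithm makes it unnecessary. Each user stores its water level and, at its turn in sweep $\nu$, measures $r^i$ and sets

$$
\lambda_i\leftarrow(1-\varepsilon_\nu)\lambda_i+\varepsilon_\nu L_i(r^i),\qquad p^i_k\leftarrow\langle\lambda_i-r^i_k\rangle, \tag{14}
$$

where $0<\varepsilon_\nu\le1$. The choice $\varepsilon_\nu=1$ is IWFA. The iteration needs no additional measurements or messages. It respects the masks at every step, but the budgets only in the limit. The smoothed and averaged algorithms of [4, 18] differ from it in that they damp the powers.

**Theorem 4.** *Suppose that every tone satisfies (a) or (b) of Proposition 1. There are $\bar\varepsilon,\gamma_0>0$, depending on the instance, with the following property. If $\varepsilon_\nu\le\bar\varepsilon$ for all large $\nu$, then from any positive levels and any $p^0\in X$, iteration (14) satisfies*

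$$
\|p^\nu-p^*\|=O\Big(\exp\Big(-\gamma_0\sum_{\tau\le\nu}\varepsilon_\tau\Big)\Big).
$$

*In particular, a sufficiently small constant step gives linear convergence, and the single rule $\varepsilon_\nu=\nu^{-1/2}$ gives convergence on every binder channel.*

*Proof.* We use the usual separation of time scales, treating the powers first and the levels second.

*Step 1: fixed levels.* Let $G_\lambda$ denote one sweep of the power updates with $\lambda$ held fixed. It has a unique fixed point $\pi(\lambda)$, and there is an integer $T$, independent of $\lambda$, such that

$$
\|G_\lambda^T(p)-\pi(\lambda)\|\le\tfrac12\|p-\pi(\lambda)\| \tag{15}
$$

for all $p$ within the masks. Indeed, the tones decouple. In case (b), the sweep is a contraction in the maximum norm weighted by $\sigma$. In case (a), it is coordinate descent on a strongly convex quadratic, as shown in the Appendix.

Since $G_\lambda(p)$ is jointly Lipschitz, (15) implies that $\pi$ is Lipschitz. So is

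$$
W(p,\lambda)\equiv\sum_{\nu=0}^{T-1}\|G^\nu_\lambda(p)-\pi(\lambda)\|.
$$

This function lies between $\|p-\pi(\lambda)\|$ and a constant multiple of it. By (15), $W(G_\lambda(p),\lambda)\le(1-b)W(p,\lambda)$ for some $b>0$.

*Step 2: comparison of fixed points.* Let $\gamma>0$ be the minimum of $(K\sigma)_i/K_{ii}$ over users and tones. By (6), $\gamma\le\sigma^i_k$ for all $i,k$. Suppose that $\lambda,\lambda'>0$ satisfy $\lambda'\le R\lambda$ and $\lambda_i'=R\lambda_i$, where $R>1$. Put $p=\pi(\lambda)$ and $p'=\pi(\lambda')$. We claim that on every tone

$$
p_i'\ge p_i,\qquad(Rt_i-t_i')+(p_i'-p_i)\ge\gamma(R-1). \tag{16}
$$

First, $t'\le Rt$. Otherwise a user $j$ maximizing $t'_j/t_j$ has $p'_j>p_j$ by Lemma 1, and (3) gives $t_j'\le\lambda_j'\le R\lambda_j\le Rt_j$, a contradiction. Next, if $p'_i<p_i$, then (3) gives $t_i'\ge\lambda_i'\ge Rt_i$, which contradicts Lemma 1. The second inequality in (16) now follows from (8) and $K_{ii}\ge1$.

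*Step 3: contraction of the levels.* Let $\Phi_i(\lambda)$ be the value of $L_i$ at the interference generated by $\pi(\lambda)$. Let $\lambda^*$ be the levels (2) at $p^*$, so that $\pi(\lambda^*)=p^*$ and $\Phi(\lambda^*)=\lambda^*$. Define

$$
V(\lambda)\equiv\max_i|\lambda_i/\lambda^*_i-1|.
$$

For $\lambda>0$ with $V=V(\lambda)>0$, we claim that

$$
\begin{aligned}
\lambda_i=(1+V)\lambda_i^*\ &\Rightarrow\ \Phi_i(\lambda)\le\lambda_i-\gamma V,\\
\lambda_i=(1-V)\lambda_i^*\ &\Rightarrow\ \Phi_i(\lambda)\ge\lambda_i+\gamma V.
\end{aligned} \tag{17}
$$

Let $p,r,t$ refer to $\pi(\lambda)$. In the first case, apply (16) to the pair $(\lambda^*,\lambda)$ with $R=1+V$. On a tone with $p_i^*>0$ we have $t_i^*\le\lambda_i^*$, and so $\lambda_i-\gamma V-r_i\ge p_i^*$. The level $\lambda_i-\gamma V$ therefore spends at least $P^i$ against $r^i$.

In the second case, apply (16) to $(\lambda,\lambda^*)$ with $R=1/(1-V)$. On a tone with $t^*_i\ge\lambda_i^*$,

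$$
r_i+p_i^*=t_i+(p_i^*-p_i)\ge\frac{Rt_i+p_i^*-p_i}{R}\ge\frac{t_i^*+\gamma(R-1)}R\ge\lambda_i+\gamma V.
$$

On the remaining tones $p_i^*$ equals its mask. By the minimality in (2), some tone has $p_i^*>0$ and $t_i^*=\lambda_i^*$. Thus any level below $\lambda_i+\gamma V$ spends strictly less than $P^i$. This proves (17).

Since $\Phi$ is Lipschitz, $(1-\varepsilon)\lambda_i+\varepsilon\Phi_i(\lambda)$ is nondecreasing in $\lambda_i$ for small $\varepsilon$. Moving $\lambda_i$ to $(1\pm V)\lambda^*_i$ and applying (17) gives

$$
(1-V)\lambda_i^*+\varepsilon\gamma V\le(1-\varepsilon)\lambda_i+\varepsilon\Phi_i(\lambda)\le(1+V)\lambda_i^*-\varepsilon\gamma V.
$$

(When $V\ge1$, the lower bound follows directly from $\Phi_i\ge\gamma$ and $\lambda_i^*\ge\gamma$.) With $\gamma_1=\gamma/\max_i\lambda_i^*$, we conclude that

$$
V\big((1-\varepsilon)\lambda+\varepsilon\Phi(\lambda)\big)\le(1-\gamma_1\varepsilon)V(\lambda). \tag{18}
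$$

*Step 4: the combined iteration.* Let a sweep of (14) with a small step $\varepsilon$ take $(p,\lambda)$ to $(p^+,\lambda^+)$, so that $p^+=G_{\lambda^+}(p)$. Put $\Delta=\|\lambda^+-\lambda\|$, and let $C$ denote constants depending only on the instance. Both $p$ and $p^+$ lie within $C(W+\Delta)$ of $\pi(\lambda)$. Hence

$$
\|\lambda^+-(1-\varepsilon)\lambda-\varepsilon\Phi(\lambda)\|\le C\varepsilon(W+\Delta).
$$

Since $\|\Phi(\lambda)-\lambda\|\le CV$, this gives $\Delta\le C\varepsilon(V+W)$. By (18) and Step 1,

$$
V^+\le(1-\gamma_1\varepsilon+C\varepsilon^2)V+C\varepsilon W,\qquad W^+\le(1-b)W+C\varepsilon(V+W).
$$

Fix $C$ in these two inequalities and let $\mu=\gamma_1/(4C)$. For all sufficiently small $\varepsilon$,

$$
V^++\mu W^+\le(1-\gamma_1\varepsilon/2)(V+\mu W).
$$

As $\|p-p^*\|=O(V+W)$, the theorem follows. □

## 5. SHARPNESS OF THE CONDITIONS

Both converse results use one construction, without masks. Fix levels $\lambda>0$ and a sign $s\in\{1,-1\}$. Put $s_{ij}=1$ for $j\le i$ and $s_{ij}=s$ for $j>i$.

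A *loaded tone* is a tone together with powers $p\ge0$ such that $t_i=\lambda_i$ on the support $F$ of $p$ and $t_i>\lambda_i$ elsewhere. Its *response* to a vector $e\in\mathbb R^m$ is a vector $v$, zero outside $F$, with

$$
\sum_{j\in F}s_{ij}\alpha^{ij}\lambda_jv_j=\lambda_ie_i\quad\forall i\in F. \tag{19}
$$

**Lemma 2.** *Suppose that finitely many loaded tones have responses with $e_i\sum_kv^i_k<0$ for every $i$. Then one can add finitely many tones without crosstalk and choose budgets so that the game has two distinct equilibria if $s=1$, and IWFA has a cycle of period two if $s=-1$.*

*Proof.* For small $\tau>0$ put $\lambda_i^\pm=\lambda_i(1\pm\tau e_i)$, and on each tone put $p_i^\pm=p_i\pm\tau\lambda_iv_i$. By (19), $p_i^\pm=[\lambda_i^\pm-r_i]_+$. Here $r_i$ is computed from $p^\pm$ if $s=1$. If $s=-1$, it is computed from $p_j^\pm$ for $j<i$ and from $p_j^\mp$ for $j>i$.

It remains to make each user's total power the same in the two states. The difference of these totals has the sign opposite to that of $\lambda_i^+-\lambda_i^-$. Add a tone without crosstalk, on which user $i$ has noise $\sigma$ and every other user has noise above both of its levels. This adds $[\lambda_i^+-\sigma]_+-[\lambda_i^--\sigma]_+$ to the difference, and that amount can be any number between $0$ and $\lambda^+_i-\lambda^-_i$. Finitely many such tones cancel the difference. Take the common total as $P^i$. □

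The added tones are binder tones with zero couplings. We also need binder tones that we call *stars*. A star has a center $l$, a set $D$ of leaves, and all couplings equal to some $c\in(0,1)$. Put $q_l=1$, $q_j=\eta$ for $j\in D$, $q_j=0$ otherwise, and $N=\eta>0$. For the center and the leaves choose $h_j=(N+(Sq)_j)/\lambda_j$, and for the other users choose smaller positive values than this formula gives. The powers $p_j=q_j/h_j$ make the star a loaded tone.

As $\eta\to0$, we have $h_l\lambda_l\to1$ and $h_j\lambda_j\to c$ on $D$. The matrix $[s_{ij}S_{ij}]$ has a positive definite symmetric part, so the response is unique and tends to the solution of

$$
v_l+c^2\sum_{j\in D}s_{lj}v_j=e_l,\qquad v_i+s_{il}v_l+c\sum_{j\in D\setminus\{i\}}s_{ij}v_j=e_i\quad(i\in D). \tag{20}
$$

The inequalities in Lemma 2 are strict, so it suffices to check them with (20).

**Theorem 5.** *Let a tone fail the substitution property, and let $\bar c>0$. There is a game with more than one equilibrium whose tones are copies of the given tone and binder tones with couplings at most $\bar c$. The game may have additional users, who have no crosstalk on the copies of the given tone.*

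*Proof.* Suppose first that $M\xi=0$ with $\xi\ne0$. Take two copies of the tone and budgets equal to $2$. The powers $\mathbf 1+\tau\xi$ on one copy and $\mathbf 1-\tau\xi$ on the other form an equilibrium for every small $\tau$.

Now let $M$ be nonsingular and $s=1$. Any $p>0$ loads the tone at the levels $\lambda=\sigma+Mp$, and the response is $v_i=\lambda_i^{-1}\sum_jK_{ij}\lambda_je_j$. We can arrange that some user $i$ has $v_i<0$ and $e_i=1$, while $0<e_j<1$ for all $j\ne i$.

- If $(K\sigma)_i<0$, take $p$ small and every $e_j$ close to one.
- If $K_{il}>0$ for some $l\ne i$, start with $e_l=1/2$ and all other entries one. Then $\lambda_iv_i=(K\sigma)_i+p_i-K_{il}\lambda_l/2$, which is negative for large $p_l$. Now lower the entries $e_j$, $j\ne i,l$, slightly.

Let $d=(1-\max_{j\ne i}e_j)/2$. Add $g$ new users with level one and $e$-value $1-d$, and give them noise above one on the given tone. Take the following tones:

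- $n_0$ copies of the given tone;
- $a$ stars with center $i$ and all new users as leaves;
- for each new user, one star with that center and the original users other than $i$ as leaves.

By (20), as $c\to0$ the summed responses tend to $1-d-ad$ for a new user, to $n_0v_i+a$ for user $i$, and to at most $n_0v_j-gd$ for any other original user $j$. Choose $a$, then $n_0$, then $g$ large enough to make these negative, and finally choose $c\le\bar c$ small. All entries of $e$ are positive, so Lemma 2 applies. □

Theorem 5 is analogous to the maximality of gross substitutes among classes of valuations that guarantee a Walrasian equilibrium [19].

**Theorem 6.** *For every sufficiently large $m$, there is a game on a binder channel with $m$ users, no masks, and couplings at most $100/m^2$ in which sequential IWFA has a cycle of period two.*

*Proof.* Let $s=-1$, $\lambda=\mathbf 1$, $g=\lfloor m/4\rfloor$, and $c=6/g^2$. For large $m$ we have $c\le100/m^2$. Divide the users, in their order of updating, into groups $U_1,U_2,U_3$ of size $g$ and a last group $U_4$ of size $g+O(1)$. Let $e$ take the values

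$$
1,\qquad-(1+2/g),\qquad1+4/g,\qquad0
$$

on the four groups. Take one star centered at each user of $U_1\cup U_2\cup U_3$. Its leaves are $U_3\cup U_4$ for a center in $U_1$, $U_1$ for a center in $U_2$, and $U_2$ for a center in $U_3$.

Since $cm=O(1/g)$, the solutions of (20) are uniformly bounded. They satisfy $v_l=e_l+O(g^{-3})$ at the center and $v_i=e_i-s_{il}e_l+O(1/g)$ at the leaves. Thus leaves in $U_4$ have $v_i=-1+O(1/g)$, and all other leaves have $v_i=O(1/g)$. Substituting these estimates into (20) gives, at the leaves,

$$
v_i=O(g^{-2})+\begin{cases}-2/g,&i\in U_1,\\ 2/g,&i\in U_2,\\ 4/g-cg=-2/g,&i\in U_3.\end{cases}
$$

Each user in the first three groups is a center once and a leaf $g$ times. Its summed response is therefore $-1$, $1$, or $-1$, respectively, up to $O(1/g)$. These signs are opposite to those of $e$.

For a user in $U_4$ the sum is $-g+O(1)$. Replace the value of $e$ on $U_4$ by a positive number small enough to preserve all these signs. Lemma 2 now applies. □

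Theorems 3 and 6 show that, for large $m$, the supremum of the coupling bounds that guarantee convergence of IWFA on all binder channels lies between $1/(8m^2)$ and $100/m^2$. For equal direct gains, no bound is needed [2]. The cycle uses the freedom to choose the direct gains tone by tone, and we do not claim that it occurs under a particular attenuation law.

## 6. CONCLUSIONS

The geometry of an upstream binder gives the DSL game a substitution property that does not depend on attenuation. When the receivers share a noise spectrum and the pairwise couplings are below one, the equilibrium is unique, and users who damp their water levels reach it from their own measurements alone. Undamped IWFA does so for two users, and for $m$ users with couplings at most $1/(8m(m-1))$.

Several questions remain. Our convergence rates depend on the instance, and uniform rates would be useful. The constant in the $1/m^2$ threshold is undetermined, and the threshold may be larger when the direct gains follow a fixed attenuation law. Deployments with receivers at different locations need not satisfy (6) and call for a separate analysis.

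## APPENDIX

### ULTRAMETRIC MATRICES AND FIXED-LEVEL SWEEPS

Let $S$ be symmetric and nonnegative, with $S_{ii}>0$, $S_{ii}>S_{ij}$ for $j\ne i$, and $S_{il}\ge\min(S_{ij},S_{jl})$ for all $i,j,l$. Then $S$ is positive definite, $S^{-1}$ has nonpositive off-diagonal entries, and $S^{-1}\mathbf 1>0$ [8]. We recall the induction of Nabben and Varga [20].

The case of order one is clear. Otherwise let $\tau$ be the smallest off-diagonal entry. The relation $S_{ij}>\tau$ is an equivalence relation with at least two classes. Hence $S=S_0+\tau\mathbf 1\mathbf 1^T$, where $S_0$ is block diagonal with smaller blocks of the same type. By induction, $S_0$ is positive definite and $v=S_0^{-1}\mathbf 1>0$. So $S$ is positive definite, and the remaining assertions follow from

$$
S^{-1}=S_0^{-1}-\frac{\tau vv^T}{1+\tau\mathbf 1^Tv},\qquad S^{-1}\mathbf 1=\frac v{1+\tau\mathbf 1^Tv}. \tag{A.1}
$$

We next verify (15) on a binder tone. In the variables $q=Hp$, the sweep $G_\lambda$ is exact coordinate minimization, over a box, of

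$$
f(q)=\tfrac12q^TSq-\sum_i(h_i\lambda_i-N)q_i. \tag{A.2}
$$

This is a single-tone counterpart of the quadratic cost in [2]. Its unique minimizer $q^*$ is the only fixed point of the sweep.

Let $\mu>0$ be the least eigenvalue of $S$, and let $U$ be the strictly upper triangular part of $S$. A sweep from $q$ to $q^+$ satisfies

$$
f(q)-f(q^+)\ge\tfrac12\|q-q^+\|^2,\qquad\big(\nabla f(q^+)+U(q-q^+)\big)^T(q^*-q^+)\ge0.
$$

The second inequality and strong convexity give

$$
f(q^+)-f(q^*)\le\frac{\|U\|^2}{2\mu}\|q-q^+\|^2. \tag{A.3}
$$

Together with the first inequality, this shows that the gap $f-f(q^*)$ decreases in each sweep by a factor below one that depends only on $S$. The sweep is Lipschitz and fixes $q^*$, so by (A.3) the gap after the first sweep is $O(\|q-q^*\|^2)$. The gap at any feasible point is at least $\mu/2$ times its squared distance to $q^*$. These bounds do not depend on $\lambda$, so (15) holds for all sufficiently large $T$.

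## REFERENCES

[1] W. Yu, G. Ginis, and J. M. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE Journal on Selected Areas in Communications*, vol. 20, no. 5, pp. 1105–1115, 2002.

[2] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines," *EURASIP Journal on Applied Signal Processing*, Article ID 24012, 2006.

[3] K. W. Shum, K.-K. Leung, and C. W. Sung, "Convergence of iterative waterfilling algorithm for Gaussian interference channels," *IEEE Journal on Selected Areas in Communications*, vol. 25, no. 6, pp. 1091–1100, 2007.

[4] G. Scutari, D. P. Palomar, and S. Barbarossa, "Asynchronous iterative waterfilling for Gaussian frequency-selective interference channels," *IEEE Transactions on Information Theory*, vol. 54, 2008.

[5] S. He, M. Li, S. Zhang, and Z.-Q. Luo, "A nonconvergent example for the iterative water-filling algorithm," *Numerical Algebra, Control and Optimization*, vol. 1, no. 1, pp. 147–150, 2011.

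[6] E. Altman, K. Avrachenkov, and A. Garnaev, "Closed form solutions for symmetric water filling games," arXiv:0707.3936, 2007.

[7] P. Mertikopoulos, E. V. Belmega, A. L. Moustakas, and S. Lasaulce, "Dynamic power allocation games in parallel multiple access channels," arXiv:1011.5610, 2010.

[8] S. Martínez, G. Michon, and J. San Martín, "Inverse of strictly ultrametric matrices are of Stieltjes type," *SIAM Journal on Matrix Analysis and Applications*, vol. 15, pp. 98–106, 1994.

[9] K. J. Arrow, H. D. Block, and L. Hurwicz, "On the stability of the competitive equilibrium, II," *Econometrica*, vol. 27, pp. 82–109, 1959.

[10] T. Starr, J. M. Cioffi, and P. J. Silverman, *Understanding Digital Subscriber Line Technology*, Prentice Hall, 1999.

[11] C. R. Johnson and R. L. Smith, "Path product matrices and eventually inverse M-matrices," *SIAM Journal on Matrix Analysis and Applications*, vol. 29, 2007.

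[12] C. Dellacherie, S. Martínez, and J. San Martín, *Inverse M-Matrices and Ultrametric Matrices*, Springer, 2014.

[13] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE Journal on Selected Areas in Communications*, vol. 13, no. 7, pp. 1341–1347, 1995.

[14] J.-S. Pang, G. Scutari, F. Facchinei, and C. Wang, "Distributed power allocation with rate constraints in Gaussian parallel interference channels," *IEEE Transactions on Information Theory*, vol. 54, 2008.

[15] G. Scutari, D. P. Palomar, and S. Barbarossa, "Optimal linear precoding strategies for wideband noncooperative systems based on game theory, Part I: Nash equilibria," *IEEE Transactions on Signal Processing*, vol. 56, no. 3, 2008.

[16] A. Ghosh, "Continuous best-response dynamics in concave games," arXiv:2612.39751, 2026.

[17] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

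[18] M. Hong and A. Garcia, "Averaged iterative water-filling algorithm: robustness and convergence," arXiv:1102.1960, 2011.

[19] F. Gul and E. Stacchetti, "Walrasian equilibrium with gross substitutes," *Journal of Economic Theory*, vol. 87, pp. 95–124, 1999.

[20] R. Nabben and R. S. Varga, "A linear algebra proof that the inverse of a strictly ultrametric matrix is a strictly diagonally dominant Stieltjes matrix," *SIAM Journal on Matrix Analysis and Applications*, vol. 15, pp. 107–113, 1994.
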